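# Connected Uncertainty with Several Lags: An Approximability Dichotomy for Time-Varying GARCH Updates

Claude

*Autonomous unpublished manuscript*

**Abstract** Connected uncertainty sets let past realizations reshape the ellipsoid of each period. We study the protection term of a here-and-now linear constraint over $T$ periods when the covariance follows a GARCH$(p,q)$ update with time-varying scalar coefficients. With $p\le1$ covariance lags and any number $q\ge1$ of residual lags, a semidefinite reformulation of polynomial size is tight within $O(q\min\{q\log 2q,\log 2T\})$ in every dimension. When $q$ is part of the input, a factor $q^{1-\varepsilon}$ is NP-hard. With $p=2$ and $q=1$, every factor polylogarithmic in $T$ is NP-hard. Hence, for fixed orders and unless P = NP, a constant factor is achievable in polynomial time if and only if $p\le1$. With matrix coefficients, one lag of each kind already makes the factor $2^{T^{1-\varepsilon}}$ NP-hard.

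**Keywords** Robust Optimization · Connected Sets · GARCH · Hardness of Approximation

## 1 Introduction

Robust optimization (RO) is useful when the worst case over the uncertainty set can be computed, or at least bounded within a known factor [3]. In multiperiod problems, the sets often come from a time series. Linear models lead to convex joint sets and exact counterparts [10, 13]. Models of volatility generally do not, because a realization enters later covariance matrices quadratically.

Nohadani and Sharma [16] introduced connected uncertainty (CU) sets to treat such dependence. They gave exact counterparts when the past moves the center of an ellipsoid or the right-hand side of a polyhedron. For a covariance update with one lag, they gave a conservative counterpart with $2^{T(T-1)/2}$ constraints and no bound on its conservatism. (The single constraint in a preliminary version of [16] omits absolute values and is not safe.)

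In this paper, we ask how much memory a covariance update can have before the robust constraint becomes intractable. We consider

$$\sum_{t=1}^T d_t^\top x_t\le B\qquad\text{for all }d_t=\mu_t+e_t\text{ with }e_t\in r_t\,\mathcal E(\Sigma_t), \tag{C-RO}$$

where $\mathcal E(\Sigma)=\{\Sigma^{1/2}u:\|u\|\le1\}\subset\mathbb R^n$. The covariance follows the scalar GARCH$(p,q)$ update [4]

$$\Sigma_t=C_t+\sum_{l=1}^p a_{tl}\Sigma_{t-l}+\sum_{l=1}^q f_{tl}\,e_{t-l}e_{t-l}^\top . \tag{1}$$

The data $C_t\succeq0$ and $a_{tl},f_{tl}\ge0$ may vary with $t$, as in [16], where $p=q=1$. Terms with an index below 1 are zero. Rescaling $e_t$, $x_t$ and $f_{tl}$ lets us take $r_t=1$. Since (1) ignores the sign of $e_t$, constraint (C-RO) reads $\sum_t\mu_t^\top x_t+h(x)\le B$ with the *protection term*

$$h(x)=\max\Big\{\sum_{t=1}^T|x_t^\top e_t| \;:\; e_t\in\mathcal E(\Sigma_t)\ \ \forall t\Big\}.$$

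Centers that depend affinely on the past only change the linear term and replace $x$ by a linear image of $x$.

*Example 1:* An investor updates a covariance matrix daily, using yesterday's matrix and the returns of the last five days. This is (1) with $p=1$ and $q=5$. Nature can now sustain shocks in several directions at once, each with its own lifetime.

*Example 2:* Delay one term of the update in [16] by one period:

$$\Sigma_t=C_t+a_t\Sigma_{t-1}+f_te_{t-2}e_{t-2}^\top\qquad\text{or}\qquad\Sigma_t=C_t+a_t\Sigma_{t-2}+f_te_{t-1}e_{t-1}^\top .$$

We show that the first model can be approximated within an absolute constant. The second cannot, unless P = NP.

To *approximate within* $\vartheta$ means to return a number in $[h(x),\vartheta h(x)]$, given rational data and $x$. Table 1 lists the results, with $k$ and $\varepsilon$ arbitrary positive constants.

| Update | Achievable factor | NP-hard factor |
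|---|---|---|
| $p\le1$, $q$ fixed | constant | |
| $p\le1$, $q$ in the input | $O(q\min\{q\log2q,\log2T\})$ | $q^{1-\varepsilon}$ |
| $p\ge2$, $q\ge1$ | | $(\log T)^k$ |
| matrix coefficients, $p=q=1$ | | $2^{T^{1-\varepsilon}}$ |

**Table 1** Approximability of the protection term

We know of no earlier guarantee or hardness result for (1) with several lags. Our upper bound uses Nesterov's semidefinite rounding [15] and the splitting argument of Christ and Kiselev [6]. Its main step reads a worst-case path as a Markov chain and repeatedly removes a long-lived part of that chain. This step is inspired by the decomposition of nonhomogeneous chains [17] and by shortest path decompositions [1].

**Notation.** Logarithms have base 2, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_i$ is the $i$th coordinate vector. Recall that $y\in\mathcal E(S)$ if and only if $yy^\top\preceq S$. We write

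$$\mathcal Y(S)=\operatorname{conv}\{yy^\top:y\in\mathcal E(S)\}=\{S^{1/2}QS^{1/2}:Q\succeq0,\ \operatorname{tr}Q\le1\}.$$

This set grows with $S$. We use the Cauchy–Schwarz inequality in the form

$$\xi=\sum_k\theta_ky_k\quad\Longrightarrow\quad\xi\xi^\top\preceq\Big(\sum_k\theta_k^2\Big)\sum_ky_ky_k^\top. \tag{CS}$$

## 2 RO with One Covariance Lag

In this section $p\le1$, and we write $a_t=a_{t1}$.

### 2.1 Reformulation

Set $f_{tl}=0$ for $l>q$, $D_0=0$ and $w_{ss}=0$. Unrolling (1) gives

$$\Sigma_t=D_t+\sum_{s<t}w_{ts}e_se_s^\top,\qquad D_t=C_t+a_tD_{t-1},\qquad w_{ts}=a_tw_{t-1,s}+f_{t,t-s}. \tag{2}$$

Starting from $S_{ii}=D_i$ and $R_{ii}=1$, define for $t>i$

$$S_{ti}=D_t+\sum_{s=i}^{t-1}w_{ts}S_{si},\qquad R_{ti}=a_tR_{t-1,i}+\sum_{s=i}^{t-1}f_{t,t-s}R_{si}.$$

In an *episode* $i\le c\le j$, nature builds up one direction during $[i,c]$ and repeats it during $[c,j]$. We assign it the value

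$$\beta_{icj}=\max_{Y\in\mathcal Y(S_{ci})}\ \sum_{t=c}^j\sqrt{R_{tc}\,x_t^\top Yx_t}.$$

For an interval $I$ of periods, let $H_I$ be the largest total value of episodes that occupy disjoint subintervals $[i,j]$ of $I$. This quantity is superadditive over disjoint intervals. Put $H(x)=H_{[1,T]}$.

**Theorem 1** *For $p\le1$, $q\ge1$ and all data in (1),*

$$\sqrt{2/\pi}\;H(x)\le h(x)\le\kappa H(x),\qquad \kappa=\min\big\{1+2q\lceil\log T\rceil,\ 2^{23}q^2\log 2q\big\}.$$

*Thus $\sum_t\mu_t^\top x_t+\kappa H(x)\le B$ is a conservative reformulation of (C-RO) that overestimates the protection term by a factor of at most $\sqrt{\pi/2}\,\kappa$. It can be written with $O(T^3)$ linear matrix inequalities of order at most $n+T$.*

The first bound on $\kappa$ is the one to use in computation. The second, whose constant is not optimized, shows that the horizon plays no role in principle.

To obtain the matrix inequalities, let $X$ have the columns $X_t=\sqrt{R_{tc}}\,S_{ci}^{1/2}x_t$ for $c\le t\le j$. The identity $\sqrt b=\inf_{\sigma>0}\frac12(\sigma+b/\sigma)$, the minimax theorem and a Schur complement give

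$$\beta_{icj}=\min\Big\{\tfrac12\Big(\sigma_0+\sum_{t=c}^j\sigma_t\Big):\begin{pmatrix}\sigma_0\mathrm{Id}&X\\X^\top&\operatorname{diag}(\sigma_c,\dots,\sigma_j)\end{pmatrix}\succeq0\Big\}.$$

Moreover, $H(x)$ is the least $\zeta_T$ such that $\zeta_0=0$ and $\zeta_j\ge\zeta_{i-1}+\beta_{icj}$ for all episodes. In particular, $H(x)$ can be evaluated to any relative accuracy in polynomial time.

The rest of the section proves the two inequalities. We start with the lower bound.

**Lemma 1** $h(x)\ge\sqrt{2/\pi}\,H(x)$.

*Proof* Fix an episode, any feasible history before period $i$, and $v\in\mathcal E(S_{ci})$. Write $v=S_{ci}g$ with $g^\top S_{ci}g\le1$. For $i\le s<c$, put $e_s=S_{si}g/\sqrt{g^\top S_{si}g}$, or $e_s=0$ if the denominator vanishes. Then $e_se_s^\top g=S_{si}g$. Hence, for $i\le s\le c$, the matrix

$$\Sigma_s'=D_s+\sum_{u=i}^{s-1}w_{su}e_ue_u^\top\preceq\Sigma_s$$

satisfies $\Sigma'_sg=S_{si}g$. Since $Mgg^\top M\preceq(g^\top Mg)M$ for $M\succeq0$, each $e_s$ is feasible and $vv^\top\preceq\Sigma_c$. By (1) and induction, $e_t=\sqrt{R_{tc}}\,v$ is then feasible for $c\le t\le j$.

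Whatever the history, nature can therefore collect $\gamma=\max_{\|u\|\le1}\sum_t|X_t^\top u|$ in this episode. If $u$ is centered Gaussian with covariance $Q$ and $\operatorname{tr}Q\le1$, then

$$\sqrt{2/\pi}\sum_t\sqrt{X_t^\top QX_t}=\mathbb E\sum_t|X_t^\top u|\le\gamma\,\mathbb E\|u\|\le\gamma .$$

So $\gamma\ge\sqrt{2/\pi}\,\beta_{icj}$. Disjoint episodes can be played one after another. □

### 2.2 Approximation

Fix a path that attains $h(x)$. By (2), it has a representation

$$e_t=\theta_{t0}y_t+\sum_{1\le s<t}\sqrt{w_{ts}}\,\theta_{ts}e_s,\qquad y_t\in\mathcal E(D_t),\qquad\sum_{s\ge0}\theta_{ts}^2\le1. \tag{3}$$

This defines a Markov chain that runs backward in time. From $t$, it moves to $s$ with probability $\theta_{ts}^2$ and stops with probability $\theta_{t0}^2$. Any remaining probability is lost.

A *walk* is a sequence of periods $t=v_0>\dots>v_l=s$ with $l\ge0$. It has *head* $t$ and *source* $s$. Its *weight*, *amplitude* and *probability* are the products of $w$, $\sqrt w\,\theta$ and $\theta^2$ over its steps. Its *term* is its amplitude times $\theta_{s0}y_s$. By (3), $e_t$ is the sum of the terms of all walks with head $t$.

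The *value* of a family of walks is $\sum_t|x_t^\top\xi_t|$, where $\xi_t$ sums the terms of its members with head $t$. Values are subadditive over disjoint families, and the family of all walks has value $h(x)$.

Both $h$ and $H$ are continuous in the coefficients, so we may assume that all $a_t$ and all $f_{tl}$ with $l\le q$ are positive. Dividing $\Sigma_t$ by $a_1\cdots a_t$ and multiplying $x_t$ by the square root of this product changes neither $h$ nor $H$. For the rest of Sect. 2, we thus assume $a_t=1$. Then $D_t$, $w_{ts}$ and $S_{ti}$ are nondecreasing in $t$, and there are numbers $\varphi_s$ with

$$0<w_{ts}\le\varphi_s\quad(t>s),\qquad w_{ts}=\varphi_s\quad(t\ge s+q). \tag{4}$$

Let $G_{ts}$ be the total weight of the walks from $t$ to $s$. Then

$$S_{ti}=\sum_{s\ge i}G_{ts}D_s,\qquad R_{ti}=1+\sum_{s=i}^{t-1}w_{ts}R_{si}=\sum_{s\ge i}G_{ts}.$$

For $u\le c<t$, let $G^c_{tu}=\sum_{v>c}G_{tv}w_{vu}$. This is the weight of the walks from $t$ to $u$ whose other nodes all exceed $c$. The next lemma bounds what can cross the cut after period $c$.

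**Lemma 2** *Let $i\le c<j$, and let $Y_u\in\mathcal Y(S_{ui})$ for $i\le u\le c$. If $\xi_t\xi_t^\top\preceq\tau\sum_{u=i}^cG^c_{tu}Y_u$ for $c<t\le j$, then*

$$\sum_{t=c+1}^j|x_t^\top\xi_t|\le2q\sqrt\tau\,H_{[i,j]}.$$

*Proof* We may take $\tau=1$ and use the subadditivity of the square root. At most $q-1$ indices satisfy $u>c+1-q$. Each contributes at most $\beta_{iuj}$, because $G^c_{tu}\le R_{tu}$.

For the other indices, (4) gives $G^c_{tu}=\varphi_uR_{t,c+1}$. It also gives $S_{u+q,i}\succeq(1+\varphi_u)S_{ui}$. Hence $S_{c+1,i}\succeq\Pi_uS_{ui}$, where $\Pi_u$ is the product of $1+\varphi_v$ over those $v=u,u+q,\dots$ with $v\le c+1-q$. The numbers $\varphi_u/\Pi_u=1/\Pi_{u+q}-1/\Pi_u$ sum to at most 1 in each residue class modulo $q$. Therefore $\sum_{u\le c+1-q}\varphi_uY_u\in q\,\mathcal Y(S_{c+1,i})$, and these indices together contribute at most $\sqrt q\,\beta_{i,c+1,j}$. □

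**Proposition 1** *Divide an interval $I$ into $N$ consecutive parts. The walks in $I$ whose ends lie in different parts have value at most $2q\lceil\log N\rceil H_I$. In particular, $h(x)\le(1+2q\lceil\log T\rceil)H(x)$.*

*Proof* Consider the walks with source in $[i,c]$ and head in $(c,j]$. Split each at its first node $u\le c$. By (CS), the terms of the walks with head $u$ and source at least $i$ sum to some $b_u\in\mathcal E(S_{ui})$. A second use of (CS) gives $\xi_t\xi_t^\top\preceq\sum_uG^c_{tu}b_ub_u^\top$. By Lemma 2, this family has value at most $2qH_{[i,j]}$.

Now bisect the list of parts recursively. There are $\lceil\log N\rceil$ levels, and the intervals of each level are disjoint. This proves the first claim. For the second, note that the walks of length zero have value at most $\sum_t\beta_{ttt}\le H(x)$. □

### 2.3 Removing the Horizon

The covariance lag lets a walk jump arbitrarily far back. We first coarsen time so that long jumps have little weight and each coarse period offers only $O(q)$ essentially different choices.

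#### Zones

Divide $[1,T]$ into consecutive *zones*. A zone starting at $\alpha$ has three parts:

- The first part consists of $q$ periods.
- The *middle* $[m,m']$ starts at $m=\alpha+q$ and ends at the first $m'$ with $\sum_{v=m}^{m'}\varphi_vR_{vm}\ge63$.
- The last part consists of $q$ periods.

The final zone is truncated at $T$. By (4) and the choice of $m'$,

$$R_{vm}\le64\quad\text{for every }v\text{ in the middle}. \tag{5}$$

The middle without its first $q$ periods, if nonempty, forms one *group*. Every other period of the zone is a group by itself. A zone thus has at most $4q$ groups. The *size* $\lambda_v$ of a period is $\varphi_v$ divided by the sum of $\varphi$ over its group. Sizes of sets are sums, so each group has size 1.

For $v$ in an earlier zone than $u$, let $\omega_{uv}$ be the weight of the walks that start at $u$, stay in its zone, and then step to $v$. Expand (3) until the walk leaves the zone of $u$, which starts at $\alpha$. By (CS),

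$$e_u=\hat\theta_{u0}\hat y_u+\sum_{1\le v<\alpha}\sqrt{\omega_{uv}}\,\hat\theta_{uv}e_v,\qquad\hat y_u\in\mathcal E(S_{u\alpha}),\qquad\sum_{v\ge0}\hat\theta_{uv}^2\le1. \tag{6}$$

This has the form (3). It defines a coarse chain and *coarse walks*, which visit each zone at most once. Coarse walks of length zero collect the original walks that stay in one zone.

If $c$ ends a zone, then $G^c_{tu}$ is also the weight of the coarse walks from $t$ to $u$ whose other nodes exceed $c$. If $i\le\alpha$ starts a zone, then $S_{ui}=S_{u\alpha}+\sum_{i\le v<\alpha}\omega_{uv}S_{vi}$.

**Lemma 3** *Let $Z$ be a zone, $u$ a period after $Z$, and $s$ a period before $Z$.*

*(a) $\sum_{v\in Z}\omega_{uv}\omega_{vs}\ge63\,\omega_{us}$.*

*(b) If $v$ and $v'$ belong to one group of $Z$, then $\omega_{uv}/\lambda_v=\omega_{uv'}/\lambda_{v'}$ and $\omega_{vs}\le64\,\omega_{v's}$.*

*Proof* Let $\Omega$ be the sum of $G_{uu'}$ over $u'$ in the zone of $u$. By (4), $\omega_{us}=\Omega\varphi_s$. For $v$ in the middle of $Z$, (4) also gives $\omega_{uv}=\Omega\varphi_v$ and $\omega_{vs}\ge\varphi_sR_{vm}$. This proves (a) and the equality in (b).

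Let $Z$ start at $\alpha$, and put $W=\varphi_s+\sum_{\alpha\le k<m}\varphi_k\omega_{ks}$. We have

$$\omega_{vs}=w_{vs}+\sum_{\alpha\le k<v}w_{vk}\omega_{ks}.$$

By induction and (5), $\omega_{vs}\le WR_{vm}\le64W$ throughout the middle. For $v\ge m+q$, the same recursion gives $\omega_{vs}\ge W$. □

Apply (a) to one zone at a time, and take any $l$ zones lying between a zone end $c$ and the zone of $t$. Among the coarse walks counted by $G^c_{tu}$,

$$\text{those that miss these }l\text{ zones have weight at most }64^{-l}G^c_{tu}. \tag{7}$$

#### Blocks

Fix an interval $I$ made of zones and a set $\mathcal A$ of periods. A coarse walk is *admissible* if it has positive length and its interior nodes lie in $\mathcal A$. The *inner* zones of an interval are all its zones but the first and the last.

For a zone end $c$ and $u\le c<t$, let $K^c_{tu}$ be the total amplitude of the admissible walks counted by $G^c_{tu}$. The *transmission* from $t$ across $c$ is the norm

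$$\eta(t,c)=\Big(\sum_{u\le c}(K^c_{tu})^2/G^c_{tu}\Big)^{1/2}.$$

Suppose a subfamily of these walks has total probability at most $P$ and, for each $u$, weight at most $WG^c_{tu}$. By (CS),

$$\text{its contribution to }(K^c_{tu})_u\text{ has norm at most }\sqrt{PW}. \tag{8}$$

In particular, $\eta(t,c)\le1$.

If $[i,c]$ is made of zones, the terms of the admissible walks with head $t>c$ and source in $[i,c]$ sum to

$$\sum_{u=i}^cK^c_{tu}\sqrt{\psi_u}\,b_u,\qquad b_u\in\mathcal E(S_{ui}). \tag{9}$$

Here $\psi_u$ is the probability that the chain, having reached $u$, completes such a walk and stops. The inclusion for $b_u$ follows from (CS), and neither $\psi_u$ nor $b_u$ depends on $t$.

Now divide $I$ into *blocks* from left to right. Suppose the first zone of a block ends at $c$. The block extends to the last zone of $I$ that contains a period $t>c$ with $\eta(t,c)\ge3/8$. If there is no such period, the block is a single zone.

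**Lemma 4** *The admissible walks in $I$ whose ends lie in different blocks have value at most $12qH_I$.*

*Proof* Let $c$ end block $b$, and let $t$ lie in block $b+k$. We show by induction that $\eta(t,c)\le2^{1-k}$.

Base case ($k=1$): This follows from (8).

Inductive case ($k\ge2$): Let $c'$ end the first zone of block $b+k-1$. By construction, $\eta(t,c')<3/8$. List the zone ends in $[c,c']$ as $c'=z_0>\dots>z_L=c$, so that $L\ge k-1$. Sort the walks in $K^c_{tu}$ by their first node $v\le c'$.

Class $l<L$ consists of those with $v\in Z_l=(z_{l+1},z_l]$. It contributes $\sum_{v\in Z_l\cap\mathcal A}K^{c'}_{tv}K^c_{vu}$. A coarse walk visits $Z_l$ at most once, so $\sum_{v\in Z_l}G^{z_l}_{tv}G^c_{vu}\le G^c_{tu}$. By (7), $G^{c'}_{tv}\le64^{-l}G^{z_l}_{tv}$. By (CS), the squared norm of the class is therefore at most

$$\sum_{v\in Z_l}\frac{(K^{c'}_{tv})^2}{G^{z_l}_{tv}}\,\eta(v,c)^2\le64^{-l}\,\eta(t,c')^2\max_{v\in Z_l}\eta(v,c)^2 .$$

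The zone $Z_l$ lies in a block $b+k'$ with $\max\{1,k-1-l\}\le k'<k$. So the class has norm at most $\frac38\,8^{-l}\,2^{2-k+l}$.

Class $L$ consists of the walks with $v\le c$. By (7), its norm is at most $\frac38\,8^{-L}$, which obeys the same bound. Summing over the classes gives

$$\eta(t,c)\le\tfrac38\,2^{2-k}\sum_{l\ge0}4^{-l}=2^{1-k}.$$

Next, take the walks with source in block $b$ and head in block $b+k$. By (9) and (CS), Lemma 2 applies to them with $\sqrt\tau=2^{1-k}$. As $b$ varies, the intervals from block $b$ to block $b+k$ fall into $k+1$ families of disjoint intervals. The total value is thus at most $2qH_I\sum_{k\ge1}(k+1)2^{1-k}=12qH_I$. □

Inside a block, some period transmits across all inner zones. The next lemma uses this to mark a fixed share of each of them, such that all walks through marked periods can be bounded together.

**Lemma 5** *For each block $J$ there is a set $\mathcal M\subseteq\mathcal A$ with the following properties. It has size at least $2^{-12}$ in every inner zone of $J$. The admissible walks in $J$ with an interior node in $\mathcal M$ have value at most $12q(31+\log q)H_J$.*

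*Proof* If $J$ has no inner zone, take $\mathcal M=\emptyset$. Otherwise, let $c_0$ end its first zone, and choose $t^*$ in its last zone with $\eta(t^*,c_0)\ge3/8$.

*Step 1: marking.* Let $\rho_v$ be the probability that the chain goes from $t^*$ to $v$ along an admissible walk. Fix an inner zone $Z$. Call $v\in Z\cap\mathcal A$ *heavy* if $\rho_v\ge\lambda_v/(256q)$, and *light* otherwise.

Suppose that in every group of $Z$ the heavy periods have size less than $2^{-12}$. Split the walks that define $\eta(t^*,c_0)$ into three families.

- Those that miss $Z$ have weight share at most $1/64$, by (7).
- Those through a light period have probability at most $4q/(256q)=1/64$.
- Those through a heavy period have weight share less than $64\cdot2^{-12}=1/64$, by Lemma 3(b).

Then (8) gives $\eta(t^*,c_0)<3/8$, a contradiction. So the heavy periods of some group form a set $\mathcal M_Z$ of size at least $2^{-12}$. Let $\mathcal M$ be the union of these sets, one for each inner zone.

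*Step 2: one cut.* Let $[i,c]$ and $(c,j]$ be made of zones of $J$. Consider the admissible walks with head $v$ and source in $[i,c]$. Let $g_v$ be the sum of their terms. Let $P_v$ be the probability that the chain follows one of them and stops. Put

$$\nu[i,c]=P_{t^*},\qquad\tau=\min\{1,\,2^{26}q\,\nu[i,c]\}.$$

Note that $\nu$ is a measure on the zones of $J$ with total mass at most 1.

The Markov property gives $\sum_{v\in\mathcal M_Z}\rho_vP_v\le\nu[i,c]$. So the $\lambda$-weighted average of $P_v$ over $\mathcal M_Z$ is at most $2^{20}q\,\nu[i,c]$. With Lemma 3(b) and $P_v\le1$, we obtain for all $u$ after $Z$ and $s$ before $Z$

$$\sum_{v\in\mathcal M_Z}\omega_{uv}P_v\,\omega_{vs}\le\tau\sum_{v\in\mathcal M_Z}\omega_{uv}\omega_{vs}. \tag{10}$$

Now take the admissible walks with head in $(c,j]$, source in $[i,c]$, and an interior node in $\mathcal M$. Let $v$ be the first such node, and let $u$ be the first node that is at most $c$. Write $\Gamma_{tv}$ for the weight of the admissible walks from $t$ to $v$ with no interior node in $\mathcal M$. For fixed $t$, the probabilities of these walks, summed over $v\in\mathcal M$, total at most 1. There are three cases.

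(i) $v>c$. Expanding the amplitudes in (9) and applying (CS) gives $g_vg_v^\top\preceq P_v\sum_uG^c_{vu}b_ub_u^\top$. Apply (10) to the steps into and out of $v$ to get

$$\xi_t\xi_t^\top\preceq\sum_{v\in\mathcal M,\,v>c}\Gamma_{tv}\,g_vg_v^\top\preceq\tau\sum_{v\in\mathcal M,\,v>c}\Gamma_{tv}\sum_uG^c_{vu}b_ub_u^\top\preceq\tau\sum_uG^c_{tu}b_ub_u^\top .$$

(ii) $v<u$. By (CS),

$$g_vg_v^\top\preceq P_v\sum_s\omega_{vs}S_{si}, \tag{11}$$

where $s\ge i$ ranges over the zones before that of $v$. Let $\tilde b_u$ sum the terms of the possible continuations from $u$ in this case. By (CS), (11) and (10),

$$\tilde b_u\tilde b_u^\top\preceq\sum_{v\in\mathcal M}\Gamma_{uv}\,g_vg_v^\top\preceq\tau\sum_{v\in\mathcal M}\Gamma_{uv}\sum_s\omega_{vs}S_{si}\preceq\tau S_{ui}.$$

Moreover, $\xi_t\xi_t^\top\preceq\sum_uG^c_{tu}\tilde b_u\tilde b_u^\top$.

(iii) $v=u$. Here $\xi_t\xi_t^\top\preceq\sum_{v\in\mathcal M\cap[i,c]}G^c_{tv}\,g_vg_v^\top$. If $\tau=1$, this has the form required by Lemma 2. Otherwise, note that $G^c_{tv}$ is proportional to $\lambda_v$ on $\mathcal M_Z$. The sum is therefore unchanged if each $g_vg_v^\top$ is replaced by its $\lambda$-weighted average $Y_Z$ over $\mathcal M_Z$. By (11) and Lemma 3(b), $g_vg_v^\top\preceq64P_vS_{v'i}$ for all $v,v'\in\mathcal M_Z$. Hence $Y_Z\in\tau\,\mathcal Y(S_{v'i})$ for every $v'\in\mathcal M_Z$.

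Lemma 2 applies in each case. The walks of this step thus have value at most $6q\sqrt\tau\,H_{[i,j]}$.

*Step 3: all cuts.* We split $J$ recursively according to $\nu$. An interval at depth $l\ge0$ has mass at most $2^{-l}$. Choose a zone $Z$ in it such that the parts before and after $Z$ each have mass at most $2^{-l-1}$. These parts pass to depth $l+1$.

A walk that lies in the interval but in neither part is of one of two kinds. Either its source is in or before $Z$ and its head is after $Z$, or its source is before $Z$ and its head is in $Z$. Step 2 bounds each kind. The intervals at each depth are disjoint, so the total value is at most

$$12q\,H_J\sum_{l\ge0}\min\{1,\,2^{26-l}q\}^{1/2}\le12q(31+\log q)H_J .\qquad\square$$

Repeated use of Lemmas 4 and 5 gives the remaining bound.

**Proposition 2** $h(x)\le2^{23}q^2\log(2q)\,H(x)$.

*Proof* Put $\Delta=384\,q\log2q$. We prove the following claim by induction on $N$. If $\mathcal A$ has size less than $2^{-12}N$ in every inner zone of $I$, then the admissible walks in $I$ have value at most $(N+1)\Delta H_I$.

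Base case ($N=0$): The interval has no inner zone, so it has at most two zones. By (9) and Lemma 2, the value is at most $2qH_I$.

Inductive case: Divide $I$ into blocks. The walks covered by Lemmas 4 and 5 have value at most $12q(32+\log q)H_I\le\Delta H_I$. The remaining walks are exactly those that lie in one block and are admissible for its set $\mathcal A\setminus\mathcal M$. This set satisfies the hypothesis on that block with $N-1$. The remaining walks therefore have value at most $N\Delta\sum_JH_J\le N\Delta H_I$, which completes the induction.

Apply the claim with $I=\mathcal A=[1,T]$ and $N=2^{14}q+1$. This covers all original walks whose ends lie in different zones.

For the walks inside a zone $Z$, treat the middle as one part and every other period as its own part. Proposition 1 bounds the walks between parts by $2q\lceil\log(2q+1)\rceil H_Z$. The walks within a part satisfy $\xi_t\xi_t^\top\preceq64D_t$, because $S_{tm}\preceq R_{tm}D_t$ and (5) holds. Their value is thus at most $8H_Z$. The three factors add up to less than $2^{23}q^2\log 2q$. □

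Lemma 1 and Propositions 1 and 2 prove Theorem 1.

## 3 RO with Richer Covariance Dependence

This section shows the limits of Theorem 1. The expansion (3) is used without the normalization $a_t=1$.

### 3.1 Many Residual Lags

The factor $O(q\log 2T)$ is linear in $q$. The next result shows that this exponent cannot be lowered. Its construction combines the crossing paths of [11] with straight lines as unique shortest paths [7].

**Proposition 3** *For every $\varepsilon>0$, it is NP-hard to approximate $h(x)$ within $q^{1-\varepsilon}$ when $q$ is part of the input, even if $p=0$ and $T\le q^2$.*

*Proof* Approximating the independence number $\iota$ of a graph on $\{1,\dots,k\}$ within $k^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [18]. It suffices to build an instance with $q=2k$ and $\iota\le h(x)\le7\iota$.

Create a period $(i,l)$ for each vertex $i$ and each layer $l=0,\dots,2k$. For each edge $\{i,j\}$, identify $(i,i+j)$ with $(j,i+j)$. Order the periods by layer. With $\delta=4^{-k}/k$, put $\Sigma_{(i,0)}=\mathbf 1_i\mathbf 1_i^\top$ and

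$$\Sigma_t=\sum_{i:\ t=(i,l)}\delta^{2i^2}\,e_{(i,l-1)}e_{(i,l-1)}^\top\qquad\text{for }t\text{ in layer }l\ge1 .$$

All lags are at most $2k$. Let $x_{(i,2k)}=\delta^{-2ki^2}\mathbf 1_i$, and let all other $x_t$ vanish.

The vertices of an independent set share no period. For them, $e_{(i,l)}=\delta^{li^2}\mathbf 1_i$ is feasible, with all other residuals zero. So $h(x)\ge\iota$.

For the upper bound, give $(i,l)$ the height $il-i^2$. Identified periods have equal heights. Only walks from $(i,2k)$ to $(i,0)$ contribute to $x_{(i,2k)}^\top e_{(i,2k)}$, and there are at most $4^k$ of them. Suppose the steps of such a walk belong to the vertices $j_1,\dots,j_{2k}$. Comparing heights gives $\sum_lj_l=2ki$, so

$$\sum_lj_l^2=2ki^2+\sum_l(j_l-i)^2 .$$

Unless the walk is straight, meaning that all $j_l=i$, it contributes at most $\delta$ in absolute value. The walks that are not straight thus contribute at most 1 in total.

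At the period shared by an edge $\{i,j\}$, one of the two straight walks takes a step with $\theta^2\le1/2$. Charge the edge to that vertex. A vertex with $c_i$ charges contributes at most $2^{-c_i/2}$. The set $V_c=\{i:c_i\le c\}$ spans at most $c|V_c|$ edges, so Turán's theorem gives $|V_c|\le(2c+1)\iota$. Therefore

$$\sum_i2^{-c_i/2}=(1-2^{-1/2})\sum_{c\ge0}2^{-c/2}|V_c|\le(3+2\sqrt2)\,\iota<6\iota .\qquad\square$$

### 3.2 Two Covariance Lags

With a second covariance lag, the even periods can store a matrix while the odd periods repeatedly examine single vectors drawn from it. We use this to test a labeling, in the spirit of hardness proofs for Grothendieck-type problems [5].

A label cover instance of size $N$ is a bipartite graph $(U,V,E)$ with $L\le N$ labels and a map $\pi_\epsilon$ on the labels for each edge $\epsilon$. A labeling $\sigma$ satisfies $\epsilon=(u,v)$ if $\pi_\epsilon(\sigma(u))=\sigma(v)$. For every constant $c>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $s=(\log N)^{-c}$ of the edges [8].

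**Proposition 4** *For every $k>0$, it is NP-hard to approximate $h(x)$ within $(\log T)^k$, or within any constant, for the update*

$$\Sigma_t=C_t+a_t\Sigma_{t-2}+f_te_{t-1}e_{t-1}^\top,\qquad a_t,f_t\in\{0,1\}.$$

*Proof* Put $d=\lfloor1/s\rfloor$. The coordinates of $\mathbb R^n$ are the triples $(i,u,a)$, where $1\le i\le d$, $u\in U$, and $a$ is a label.

*Tests.* Fix a prime $P$ between $\max\{d,|E|\}$ and twice that number. A random test is drawn as follows.

1. Choose $v\in V$ with probability proportional to its degree, and choose $\gamma_0,\gamma_1$ uniformly modulo $P$.
2. For $1\le i\le d$, take the edge $(u_i,v)$ numbered $((\gamma_0+i\gamma_1)\bmod P)\bmod\deg v$. Call its map $\pi_i$.
3. Independently, draw 4-wise independent uniform signs $\chi_{ia}$ from a sample space of polynomial size [2].

Given $v$, the chosen edges are pairwise independent, and each takes any given value with probability at most $2/\deg v$. There are polynomially many tests.

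The test defines a matrix $M$ that maps $\mathbf 1_{(i,u_i,a)}$ to $\chi_{ia}\mathbf 1_{\pi_i(a)}$ and all other coordinate vectors to zero. Pad its target dimension to a power of two $L'$. Let $\Phi(y)$ be the average of $|b^\top y|$ over the rows $b$ of a Hadamard matrix of order $L'$. Then $\Phi(y)\le\|y\|$, with equality if $y$ has one nonzero entry.

*Periods.* The first phase has an odd and then an even period for each pair $(i,u)$. In the odd period, $\Sigma_t=C_t$ projects onto the coordinates $(i,u,\cdot)$. Call the realization $z_{iu}$. In the even period, $\Sigma_t=\Sigma_{t-2}+e_{t-1}e_{t-1}^\top$. The phase ends with the matrix $\Sigma=\sum_{i,u}z_{iu}z_{iu}^\top$.

In the second phase, every even period has $\Sigma_t=\Sigma_{t-2}=\Sigma$. Each test occupies $L'$ successive odd periods. The first has $\Sigma_t=e_{t-1}e_{t-1}^\top$, and the others have $\Sigma_t=\Sigma_{t-2}$. Their decisions are the vectors $M^\top b/L'$, multiplied by the probability of the test. All other decisions vanish. Thus

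$$h(x)=\max_z\ \mathbb E\ \max_{\|\theta\|\le1}\Phi\Big(\sum_{i=1}^d\theta_im_i\Big),\qquad m_i=Mz_{iu_i}.$$

*Satisfiable instances.* Take $z_{iu}=\mathbf 1_{(i,u,\sigma(u))}$ for a satisfying labeling $\sigma$. Then $m_i=\pm\mathbf 1_{\sigma(v)}$ for every $i$, and $h(x)\ge\sqrt d$.

*Instances of value at most $s$.* The inner maximum is at most $\big(\sum_{i,j}(m_i^\top m_j)^2\big)^{1/4}$. Averaging over the signs gives $\mathbb E\|m_i\|^4\le3$ and, for $i\ne j$,

$$\mathbb E_\chi(m_i^\top m_j)^2=\sum_{a,a':\ \pi_i(a)=\pi_j(a')}z_{iu_i}(a)^2\,z_{ju_j}(a')^2 .$$

Consider the following random labeling. Each $u$ receives label $a$ with probability $z_{iu}(a)^2$. Independently, each $v$ picks a uniform edge $\epsilon=(u',v)$ and receives $\pi_\epsilon(a')$ with probability $z_{ju'}(a')^2$. Leftover probability is assigned arbitrarily.

This labeling satisfies at most a fraction $s$ of the edges. So the last display has mean at most $s$ for two independent uniform edges at $v$, and at most $4s$ under our test. Jensen's inequality gives

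$$h(x)\le(3d+4d^2s)^{1/4}\le(7d)^{1/4}.$$

The two cases differ by a factor of at least $(d/7)^{1/4}$, and $T$ is polynomial in $N$. It remains to choose $c>4k$. □

Together with Theorem 1, this classifies all orders.

**Theorem 2** *Assume P ≠ NP, and fix $p\ge0$ and $q\ge1$. For the update (1) with time-varying data, $h(x)$ can be approximated in polynomial time within a factor that depends only on $p$ and $q$ if and only if $p\le1$.*

*Proof* Apply Theorem 1 for $p\le1$ and Proposition 4 for $p\ge2$. □

### 3.3 Matrix Coefficients

Finally, we consider the BEKK update [9]. Here a gap can be multiplied along the horizon. The starting point is the known link between cliques and tensor norms; see [12].

**Proposition 5** *For every $\varepsilon>0$, it is NP-hard to approximate $h(x)$ within $2^{T^{1-\varepsilon}}$ for the time-invariant update $\Sigma_{t+1}=A\Sigma_tA^\top+Fe_te_t^\top F^\top$, where $A$, $F$ and $\Sigma_1$ are part of the input.*

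*Proof* First let $A$ and $F$ vary with time on $\mathbb R^m\oplus\mathbb R^m$. Suppose $\Sigma=vv^\top\oplus0$, and let matrices $M_1,\dots,M_L$ be given. For $l=1,\dots,L$, use $A=\mathrm{Id}$ and $F(y,y')=(0,M_ly)$. Then use $A=0$ and $F(y,y')=(y',0)$. The attainable results are exactly the matrices $v'v'^\top\oplus0$ with $v'=\sum_l\theta_lM_lv$ and $\|\theta\|\le1$. Call this a *choice*.

Take a graph with $k$ vertices, edge set $E$ and clique number $\varpi\ge2$, and let $m=\max\{k,|E|\}$. Starting from $\gamma\mathbf 1_1$, three choices produce in turn

$$\gamma y,\qquad\gamma\,(y_iz_j+y_jz_i)_{\{i,j\}\in E},\qquad\gamma\sum_{\{i,j\}\in E}\theta_{ij}(y_iz_j+y_jz_i)\,\mathbf 1_1,$$

where $y$, $z$ and $\theta$ are arbitrary vectors of norm at most 1. The last sum is symmetric and bilinear in $y$ and $z$, so its largest absolute value is attained with $y=z$. The Motzkin–Straus theorem [14] states that $\max_{\|z\|=1}\sum_{\{i,j\}\in E}z_i^2z_j^2=(1-1/\varpi)/2$. That largest value is therefore $\sqrt{2-2/\varpi}$.

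The three choices take $\Pi=2k+|E|+3$ periods. Repeat them $N$ times from $\Sigma_1=\mathbf 1_1\mathbf 1_1^\top$. Let the only nonzero decision be $x_T=\mathbf 1_1$, where $T=N\Pi+1$. Then $h(x)=(2-2/\varpi)^{N/2}$. Consecutive clique numbers give values whose ratio is at least $(1+k^{-2})^{N/2}\ge2^{N/(2k^2)}$. This exceeds $2^{T^{1-\varepsilon}}$ for some $N$ polynomial in $k$.

To make the coefficients constant, take $\Pi$ copies of the space and start in the first. Let $A$ and $F$ map copy $l$ to copy $l+1$ modulo $\Pi$ by the matrices of period $l$. □

## 4 Conclusion

The tractability of connected ellipsoids depends on how the covariance update remembers the past. With scalar coefficients and at most one covariance lag, any fixed number of residual lags admits a polynomial-size reformulation whose tightness is independent of the horizon and the dimension. A second covariance lag, or matrix coefficients, rules out such a guarantee in polynomial time unless P = NP.

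Two questions remain. The best horizon-free factor for $p\le1$ lies between $q^{1-\varepsilon}$ and $O(q^2\log2q)$. Also, Propositions 3 and 4 use time-varying data, so time-invariant scalar updates may admit stronger guarantees.
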